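Claude

*Autonomous unpublished manuscript*

• LETTER •

# When finite-time distributed projection schemes work on directed networks

Dear editor,

Finite-time consensus is usually obtained by passing relative states through a non-Lipschitz function, one coordinate at a time. Cortés [1] derived such protocols for undirected networks from signed gradient flows. Wang and Xiao [2] used the continuous function $\operatorname{sgn}(t)|t|^\mu$ with $0<\mu<1$, and Chen et al. [3] used signs only. Wei et al. [4] studied sign-preserving nonlinearities on directed networks and observed that discontinuous ones can let the consensus value drift. Wei et al. [5] treated direction-preserving signs for vector states, and Lin et al. [6] applied signum coupling to distributed optimization. A recurring hypothesis for directed networks is detailed balance, under which the interaction becomes symmetric once the agents are reweighted. Consensus alone does not need it, since continuous sign-preserving protocols reach agreement on every strongly connected network [4].

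This letter concerns the harder task of agreeing on a point in the intersection of privately known convex sets. Nedić et al. [7] combined averaging with projections in discrete time. Shi et al. [8] proved that a consensus term with bounded scalar weights, added to a projection term, solves the problem even on switching directed networks. Lu et al. [9] treated convex inequalities on directed networks. These schemes converge asymptotically. Yang et al. [10] proposed a finite-time scheme, made of coordinatewise signum coupling and a normalized projection, for undirected networks.

The purpose of this letter is to determine when such finite-time schemes work on directed networks. The network is fixed and strongly connected, and a scheme is required to work for all compact convex sets in $\mathbb R^n$ with a common interior point. We prove the following.

- For $n\ge2$ and any gain, the signum scheme works, for all Filippov solutions, if and only if the network is detailed balanced. A single one-way link therefore breaks it. For $n\ge3$ and large gains, the failure is a false equilibrium that attracts a whole neighborhood in finite time (Theorem 1).
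- For $n\ge3$ and large gains, the same failure occurs if the signum is replaced by any nonlinear, continuous, odd, sign-preserving function. The cause is the absence of a linear conservation law (Theorem 2).
- For $n\ge3$, consider continuous, odd, strictly monotone vector couplings that are homogeneous of degree in $(0,1)$ and commute with permutations and sign changes of the coordinates. The scheme works if and only if the network is detailed balanced or the coupling points along the relative position. It then converges in finite time (Theorems 3 and 4).

To our knowledge, detailed balance has previously served only as a sufficient condition for schemes of this kind.

*Problem formulation and main results.* Consider $N\ge2$ agents with dynamics

$$\dot x_i(t)=u_i(t),\qquad x_i\in\mathbb R^n,\quad i=1,\dots,N. \tag{1}$$

Superscripts denote coordinates, and $\|\cdot\|$ is the Euclidean norm. The letters $\kappa$ and $C$ denote positive constants that may change from line to line. An *instance* is a family of compact convex sets $X_1,\dots,X_N$ whose intersection $X$ has nonempty interior. Let $P_i$ be the projection onto $X_i$ and $d_i$ the distance to $X_i$. The state $x=(x_1,\dots,x_N)$ should reach

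$$S=\{(p,\dots,p):p\in X\}. \tag{2}$$

The network has weights $a_{ij}\ge0$ with $a_{ii}=0$, and it is strongly connected throughout. Agent $i$ *hears* $j$ if $a_{ij}>0$. Two agents are *adjacent* if at least one hears the other, and their link is *one-way* if exactly one does. The network is *detailed balanced* if there is a positive vector $\lambda$ with

$$\lambda_ia_{ij}=\lambda_ja_{ji}\qquad\text{for all }i,j. \tag{3}$$

For weights in $\{0,1\}$, this means that the network is undirected.

For a vertex set $H$ that induces a strongly connected network, put $(L_H\xi)_i=\sum_{j\in H}a_{ij}(\xi_j-\xi_i)$. By the Perron–Frobenius theorem, the range of $L_H$ is the orthogonal complement of a positive vector $\pi^H$. Any solution of (3) on $H$ is orthogonal to this range, so it is a multiple of $\pi^H$. In particular, any nonzero solution of (3) implies detailed balance.

We study the control laws

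$$u_i=F_i(x)-\alpha\frac{x_i-P_i(x_i)}{\|x_i-P_i(x_i)\|},\qquad\alpha>0, \tag{4}$$

where the quotient is zero on $X_i$. Except in Theorem 2, the consensus term is

$$F_i(x)=\sum_ja_{ij}\,\phi(x_j-x_i) \tag{5}$$

with an odd *coupling* $\phi:\mathbb R^n\to\mathbb R^n$. The scheme of [10] uses the coordinatewise signum $\phi=\operatorname{sgn}$.

Solutions are understood in Filippov's sense. For almost every $t$, they satisfy $\dot x_i=F_i-\alpha\nu_i$ with $\nu_i\in\partial d_i(x_i)$, so that

$$\langle\nu_i,x_i-p\rangle\ge d_i(x_i)\qquad\text{for all }p\in X_i. \tag{6}$$

Under (5), $F_i=\sum_ja_{ij}s_{ij}$ with $s_{ij}=-s_{ji}$. If $\phi$ is continuous, then $s_{ij}=\phi(x_j-x_i)$. If $\phi=\operatorname{sgn}$, then $s_{ij}^k=\operatorname{sgn}(x_j^k-x_i^k)$ when $x_j^k\ne x_i^k$, and $s_{ij}^k\in[-1,1]$ otherwise.

The law *succeeds* if, for every instance, every solution approaches $S$. It *succeeds in finite time* if every solution is eventually constant and in $S$. A *trap* is a state $x^*\notin S$ such that every solution starting in some neighborhood of $x^*$ reaches $x^*$ in finite time and stays there.

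Two lemmas are used repeatedly. The first is the classical error bound for sets with a common interior point [11]. For $0\le\mu<1$, define

$$R(x)=\min_{p\in X}\max_i\|x_i-p\|,\qquad D_i(x)=\sum_ja_{ij}\|x_j-x_i\|^{1+\mu}+d_i(x_i).$$

**Lemma 1.** For every instance and every bounded set of states, there is $\kappa>0$ such that $\sum_iD_i\ge\kappa R^{1+\mu}$ on that set.

*Proof.* Let the closed ball $B(z,r)$ lie in $X$, and put $e=\max_{i,j}\|x_i-x_j\|+\max_id_i(x_i)$. The point $x_1$ is within $e$ of every $X_i$, so convexity gives $(rx_1+ez)/(r+e)\in X$. Hence $R\le(1+\|x_1-z\|/r)e$. On bounded sets, connectivity gives $\sum_iD_i\ge\kappa e^{1+\mu}$. ∎

The second lemma produces a trap whenever the consensus term can push all agents forward in a common direction.

**Lemma 2.** Let $x^*$ be a state that is not a consensus, and let $c,F_1^*,\dots,F_N^*\in\mathbb R^n$ satisfy $\langle c,F_i^*\rangle>0$ for all $i$. Suppose that, for some positive $\lambda$ and all values $F$ of the consensus term at $x$,

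$$\sum_i\lambda_i\langle F_i-F_i^*,x_i-x_i^*\rangle\le o(\|x-x^*\|)\qquad\text{as }x\to x^*. \tag{7}$$

Then there is an instance for which $x^*$ is a trap for every $\alpha>\max_i\|F_i^*\|$. Condition (7) holds automatically if $F$ is continuous at $x^*$ and $F^*=F(x^*)$.

*Proof.* Let $z$ be a large negative multiple of $c$, so that $\langle F_i^*,z-x_i^*\rangle<0$ for all $i$. For small $r,\beta>0$,

$$\langle F_i^*,p-x_i^*\rangle\le-\beta\|p-x_i^*\|$$

holds for all $p\in B(z,r)$. It therefore holds on $X_i=\operatorname{conv}(\{x_i^*\}\cup B(z,r))$, and these sets form an instance. Taking $p=P_i(x_i)$ gives

$$\langle F_i^*,x_i-x_i^*\rangle-\alpha d_i(x_i)\le-\beta\|p-x_i^*\|-(\alpha-\|F_i^*\|)\|x_i-p\|\le-\kappa\|x_i-x_i^*\|.$$

By (6) and (7), the function $V=\frac12\sum_i\lambda_i\|x_i-x_i^*\|^2$ satisfies $\dot V\le-\kappa\sqrt V$ near $x^*$. Small sublevel sets of $V$ are thus invariant, and $V$ vanishes in finite time on them. ∎

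**Theorem 1.** Let $\phi=\operatorname{sgn}$, $n\ge2$ and $\alpha>0$. If the network is detailed balanced, the law (4) succeeds in finite time. Otherwise it does not succeed. In the latter case, if $n\ge3$, there is an instance that has a trap for every $\alpha>\sqrt n\max_i\sum_ja_{ij}$.

*Proof.* *Step 1: balanced networks.* Assume (3). We use only antisymmetry and the bound $\langle s_{ij},x_j-x_i\rangle\ge\kappa\|x_j-x_i\|^{1+\mu}$, which holds here with $\mu=0$. For $p\in X$, let $V_p=\frac12\sum_i\lambda_i\|x_i-p\|^2$. By (3) and (6),

$$\dot V_p\le-\frac12\sum_{i,j}\lambda_ia_{ij}\langle s_{ij},x_j-x_i\rangle-\alpha\sum_i\lambda_id_i(x_i)\le-\kappa\sum_iD_i.$$

The solution is therefore bounded. The right side does not depend on $p$, and $V=\min_{p\in X}V_p\le CR^2$. Lemma 1 gives $\dot V\le-\kappa V^{(1+\mu)/2}$. Hence some $V_p$ vanishes in finite time, and it then remains zero.

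From now on, the network is not detailed balanced.

*Step 2: failure for every gain.* This step exploits the drift observed in [4]. Let $\Sigma\subset\mathbb R^N$ consist of the vectors $(\sum_ja_{ij}\operatorname{sgn}(\xi_j-\xi_i))_i$, where $\xi$ has distinct entries. Clearly $\Sigma=-\Sigma$. If $\lambda\perp\Sigma$, then comparing two orderings that differ only by an exchange of $i$ and $j$ gives (3), so $\lambda=0$. Thus $\operatorname{conv}\Sigma$ contains a cube $[-\beta,\beta]^N$ with $\beta>0$.

Fix $0<\varepsilon<\beta/\alpha$. Put $\varepsilon_1=\varepsilon$ and $\varepsilon_i=0$ for $i>1$, and define

$$X_i=\{p:\ |p^2-\varepsilon_i(p^1-1)|\le\varepsilon/4,\ \ |p^k|\le1\text{ for }k\ne2\}.$$

Then $X$ has nonempty interior and lies in $\{p^1\ge1/2\}$. Let $|q^1|<1$ and $v=q-P_i(q)$. One can move from $P_i(q)$ within $X_i$ in the direction $\operatorname{sgn}(v^1)(1,\varepsilon_i,0,\dots,0)$. The optimality of the projection then gives $|v^1|\le\varepsilon\|v\|$.

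Let $Z=\{x:x_i^1=0\text{ for all }i\}$ and $x\in Z$. Each strict ordering of the first coordinates occurs on an open set that accumulates at $x$. So for each $g\in\Sigma$, the Filippov set at $x$ contains a velocity whose first coordinates differ from the entries of $g$ by at most $\alpha\varepsilon<\beta$. No hyperplane strictly separates these vectors of first coordinates from $0$. By convexity, the Filippov set contains a velocity in $Z$.

The viability theorem [12] applies to bounded upper semicontinuous inclusions with nonempty compact convex values. It states that if a velocity in a subspace is available at each point of that subspace, then some solution from each such point stays in the subspace forever. A solution that stays in $Z$ does not approach $S$.

*Step 3: a combinatorial construction.* To trap all nearby solutions, we need a structure modeled on depth-first search. An *ordered tree* on $H$ is a rooted spanning tree together with a linear order $\prec$ such that:

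(T1) every vertex other than the root comes after its parent and hears it;

(T2) if $i\prec j$ and $i$ hears $j$, then $j$ is a descendant of $i$;

(T3) two children that are both heard by their common parent are not adjacent.

A *load* is a real array $y_{ij}=-y_{ji}$ such that $y_{ij}\le1$ for $i\prec j$, with equality unless $i$ is the parent of $j$.

*Claim.* Let $H$ be strongly connected and $o\in H$. Let $b\perp\pi^H$ satisfy $b_i\ge0$ for $i\ne o$. Then there are an ordered tree with root $o$ and a load such that

$$\sum_{j\in H}a_{ij}y_{ij}\ge b_i\qquad\text{for all }i\in H. \tag{8}$$

If $H$ is not detailed balanced, the inequality at $o$ can be made strict.

We use induction on $|H|$, the case $|H|=1$ being trivial. Solve $L_H\xi=b$ with $\xi_o=0$. If $i\ne o$ maximizes $\xi$, then $b_i\ge0$ forces every vertex heard by $i$ to be a maximizer too. By strong connectivity, $o$ is a maximizer, so $\xi\le0$.

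List the strongly connected components of $H\setminus\{o\}$ so that none hears a later one, and put $o$ before all of them. Call a component *primary* if it hears no other component. In each component $K$ we select a vertex $w$ and a parent $\hat w\notin K$ that $w$ hears. Write $\pi=\pi^K$.

If $K$ is not primary, choose $w$ and $\hat w$ with $\hat w$ in an earlier component. If $K$ is primary, then it hears $o$. In this case take $\hat w=o$, and choose $w$ to minimize $a_{ow}/(\pi_wa_{wo})$ among the vertices of $K$ that hear $o$. With $\theta$ denoting this minimum,

$$a_{oj}\ge\theta\pi_ja_{jo}\qquad\text{for all }j\in K. \tag{9}$$

In both cases, put

$$e_i=\sum_{j\in H\setminus K}a_{ij},\qquad m=\sum_{i\in K}\pi_i(b_i+e_i)>0.$$

Apply the induction hypothesis to $K$ with root $w$, using $b_i+e_i$ for $i\ne w$ and $b_w+e_w-m/\pi_w$ at $w$. The resulting inequality at $w$ has slack at least $\sigma$, where $0\le\sigma<m/\pi_w$, and we take $\sigma>0$ if $K$ is not detailed balanced. Attach $w$ to $\hat w$ and set

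$$y_{\hat ww}=1-\tau,\qquad\tau=\frac{m/\pi_w-\sigma}{a_{w\hat w}}>0.$$

After doing this for every component, set $y_{ij}=1$ on all remaining pairs $i\prec j$.

Property (T1) is clear, and every vertex other than $o$ descends from $o$. Since no component hears a later one, (T2) follows by induction. The same fact gives (T3) at parents other than $o$. The children of $o$ lie in distinct primary components, so (T3) holds at $o$ as well.

For $i\in K$, the vertices outside $K$ contribute $-e_i$ to the sum in (8), with the additional term $a_{w\hat w}\tau$ if $i=w$. Thus (8) holds on $K$. At the root, $b_o=\sum_{j\in H}a_{oj}\xi_j$, so the slack in (8) is $\sum_K\Delta_K$, where

$$\Delta_K=\sum_{j\in K}a_{oj}(y_{oj}-\xi_j).$$

If $K$ is not primary, then $y_{oj}=1$ on $K$. Hence $\Delta_K\ge0$, with strict inequality if $o$ hears $K$.

If $K$ is primary, then $e_i=a_{io}$ and $b_i=(L_K\xi)_i-a_{io}\xi_i$ on $K$. Hence $m=\sum_{j\in K}\pi_ja_{jo}(1-\xi_j)$. Since $a_{ow}\tau=\theta m-\theta\pi_w\sigma$, inequality (9) gives

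$$\Delta_K=\sum_{j\in K}(a_{oj}-\theta\pi_ja_{jo})(1-\xi_j)+\theta\pi_w\sigma\ge0. \tag{10}$$

This proves (8).

Suppose now that every $\Delta_K$ is zero. If there were nonprimary components, the last of them would be heard by no other component. It would then be heard by $o$, giving $\Delta_K>0$. So all components are primary, no links join them, and $o$ hears each of them. By (10), equality holds in (9), which forces $\theta>0$ and then $\sigma=0$. Each $K$ is therefore detailed balanced, with weights $\pi^K$. Taking $\lambda_o=1$ and $\lambda_j=\theta\pi_j$ on each $K$ gives (3) on $H$. The claim follows.

Apply the claim to the whole network with $b=0$. The sums $\sum_ja_{ij}y_{ij}$ are nonnegative, and the sum at the root is positive. Visit the other vertices $j$ in order, and slightly decrease $y_{ij}$, where $i$ is the parent of $j$. This makes the sum at $j$ positive and keeps the sum at $i$ positive. We obtain a load with

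$$\sum_ja_{ij}y_{ij}>0\qquad\text{for all }i. \tag{11}$$

*Step 4: realization with three coordinates.* Let $n\ge3$. Number the agents according to $\prec$, and let $h_i$ be the depth of $i$. Call a tree edge *mutual* if the parent hears the child. For $k=1,2$, let $\ell_k(i)$ be the parent of $i$ if the edge to that parent is mutual and $h_i\equiv k\pmod2$. Otherwise let $\ell_k(i)=i$. Define

$$x_i^*=\Big(\Big\lfloor\frac{h_i}2\Big\rfloor-\frac{\ell_1(i)}{2N},\ \ \Big\lceil\frac{h_i}2\Big\rceil-\frac{\ell_2(i)}{2N},\ \ -i,\ \dots,\ -i\Big).$$

Two agents can share the value of a coordinate only if they form a mutual edge or are children of one parent through mutual edges. By (T3), the only adjacent agents with such a tie are the ends of mutual edges.

Take $c=(1,1,2-\eta,0,\dots,0)$, where $\eta>0$ is so small that $\eta(1-y_{ij})\le2$ for all $i<j$. We choose sign values $s_{ij}^*=-s_{ji}^*$ at $x^*$. For adjacent $i<j$, the third entry of $s_{ij}^*$ is $-1$, and there are three cases.

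- If $ij$ is a mutual edge, one of the first two entries is $1$ and the other corresponds to a tie. Set the latter equal to $1-\eta(1-y_{ij})\in[-1,1]$. Then $\langle c,s_{ij}^*\rangle=\eta y_{ij}$.
- If $ij$ is any other tree edge, the first two entries are $1$ and $-1$ in some order. Then $\langle c,s_{ij}^*\rangle=\eta-2\le\eta y_{ij}$.
- Otherwise $\langle c,s_{ij}^*\rangle\le\eta=\eta y_{ij}$. If $i$ hears $j$, then (T2) gives $h_j\ge h_i+2$, so the first two entries are $1$ and equality holds.

Thus $\langle c,s_{ij}^*\rangle\le\eta y_{ij}$ for adjacent $i<j$, with equality when $i$ hears $j$. By antisymmetry, $\langle c,s_{ij}^*\rangle\ge\eta y_{ij}$ whenever $i$ hears $j$, whatever their order. By (11), the vectors $F_i^*=\sum_ja_{ij}s_{ij}^*$ satisfy $\langle c,F_i^*\rangle>0$.

The mutual edges form a forest, so some positive $\lambda$ satisfies (3) on these edges. Near $x^*$, all other adjacent pairs have $s_{ij}=s_{ij}^*$. The left side of (7) is therefore

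$$-\sum_{\text{mutual }ij}\lambda_ia_{ij}\big\langle s_{ij}-s_{ij}^*,\ (x_j-x_i)-(x_j^*-x_i^*)\big\rangle,$$

which is nonpositive because the signum is monotone. Since $\|F_i^*\|\le\sqrt n\sum_ja_{ij}$, Lemma 2 completes the proof. ∎

Smoothing the signum does not remove the traps. The next theorem covers general continuous protocols that act on each coordinate separately. Write $\mathbf 1=(1,\dots,1)^{\mathrm T}$.

**Theorem 2.** Let $n\ge3$, and let $f:\mathbb R^N\to\mathbb R^N$ be continuous and odd, with $f(\xi+t\mathbf 1)=f(\xi)$. Assume that $f(\xi)\in\mathbb R\mathbf 1$ only if $\xi\in\mathbb R\mathbf 1$. In (4), take $F_i^k(x)=f_i(x_1^k,\dots,x_N^k)$. Then at least one of the following holds:

(a) there is $\lambda$ with $\lambda^{\mathrm T}\mathbf 1=1$ and $\lambda^{\mathrm T}f\equiv0$;

(b) some instance has a trap for all sufficiently large $\alpha$.

In particular, let $\psi:\mathbb R\to\mathbb R$ be continuous, odd and nonlinear, with $\psi(t)>0$ for $t>0$. Then (b) holds for $f_i=\sum_ja_{ij}\psi(\xi_j-\xi_i)$ on every network that is not detailed balanced. It holds for $f_i=\psi(\sum_ja_{ij}(\xi_j-\xi_i))$ on every network with $N\ge3$.

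*Proof.* Suppose that $c^1f(\xi)+c^2f(\xi')+c^3f(\xi'')=\mathbf 1$ for some vectors $\xi,\xi',\xi''$ and scalars $c^1,c^2,c^3$. Use these vectors as the first three coordinates of $x^*$, and take $c=(c^1,c^2,c^3,0,\dots,0)$. Since $f$ vanishes at consensus, $x^*$ is not a consensus, and Lemma 2 gives (b). We may thus assume that no linear combination of three values of $f$ is a nonzero multiple of $\mathbf 1$.

Let $\Pi$ be the orthogonal projection onto $E=\mathbf 1^\perp$. The map $\Pi f:E\to E$ is continuous and odd, and it vanishes only at $0$. By Borsuk's theorem it has odd degree on the unit ball, so its image contains a ball $U$ about $0$. For $\zeta\in U$, there is hence a number $h(\zeta)$ such that $\zeta+h(\zeta)\mathbf 1$ is a value of $f$.

By our assumption, this number is unique, and $h(s\zeta+t\zeta')=sh(\zeta)+th(\zeta')$ whenever the three arguments lie in $U$. So $h$ extends to a linear form on $E$. Let $\zeta+m\mathbf 1$, with $\zeta\in E$, be any value of $f$. Comparing it with the value $t\zeta+th(\zeta)\mathbf 1$ for small $t>0$ gives $m=h(\zeta)$. All values of $f$ therefore lie in a hyperplane that does not contain $\mathbf 1$. This is (a).

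For both special protocols, $f(\xi)$ has entries of both signs when $\xi\notin\mathbb R\mathbf 1$, by strong connectivity. It remains to exclude (a).

For the first protocol, let $\xi$ have entries $\xi_i=-s$, $\xi_j=t$ and zeros elsewhere. Subtract from $\lambda^{\mathrm T}f(\xi)=0$ its two special cases $s=0$ and $t=0$. This gives

$$(\lambda_ia_{ij}-\lambda_ja_{ji})\big(\psi(s+t)-\psi(s)-\psi(t)\big)=0.$$

A continuous additive function is linear, so (a) would imply detailed balance.

For the second protocol, let $\pi$ be the vector $\pi^H$ of the whole network, and put $g_i(t)=\lambda_i\psi(t/\pi_i)$. Then (a) says that $\sum_ig_i(t_i)=0$ whenever $\sum_it_i=0$. Using two nonzero entries shows that all $g_i$ coincide, and using three shows that they are additive. Since $\lambda\ne0$, the function $\psi$ would be linear. ∎

We now allow couplings that mix the coordinates. Call $\phi$ *admissible* if it is continuous, odd and strictly monotone, that is, $\langle\phi(v)-\phi(v'),v-v'\rangle>0$ for $v\ne v'$. It is *homogeneous of degree* $\mu$ if $\phi(tv)=t^\mu\phi(v)$ for $t>0$. The exceptional couplings are those of the form

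$$\phi(v)=\gamma(v)Mv\qquad(v\ne0), \tag{12}$$

with a positive scalar function $\gamma$ and a constant invertible matrix $M$. We call $\phi$ *radial* if (12) holds with $M=I$.

**Theorem 3.** Let $n\ge3$, and let $\phi$ be admissible and not of the form (12).

(a) If the network has a one-way link, some instance has a trap for all sufficiently large $\alpha$.

(b) If the network is not detailed balanced and $\phi$ is homogeneous of degree $\mu\in(0,1)$, then for every $\alpha>0$ some instance has a trap.

*Proof.* *Step 1: a nonlinear zero set.* Note that $\langle\phi(v),v\rangle>0$ for $v\ne0$. Suppose that the zero set of $\langle c,\phi(\cdot)\rangle$ is a linear subspace for every $c$. Then

$$\phi(sv+tv')\in\operatorname{span}\{\phi(v),\phi(v')\}\qquad\text{for all }v,v',s,t.$$

Hence $\phi$ induces a map of real projective $(n-1)$-space that preserves collinearity.

This map is injective. Otherwise $\phi$ would send a plane into a line, and a nonzero vector of the plane orthogonal to that line would have $\langle\phi(v),v\rangle=0$. It is surjective because $\phi/\|\phi\|$ is homotopic to the identity on the unit sphere. By the fundamental theorem of projective geometry [13], a collinearity-preserving bijection of a real projective space of finite dimension at least two is induced by an invertible matrix. This gives (12), since the scalar factor is continuous and nonzero on the connected set $\mathbb R^n\setminus\{0\}$. This contradicts the hypothesis.

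Fix $c$ such that the zero set $Z$ of $g=\langle c,\phi(\cdot)\rangle$ is not a subspace. The function $g$ is odd and strictly increasing in the direction $c$. Suppose that $Z$ were an additive group. Being closed, it would be the sum of a subspace and a discrete group. It separates $c$ from $-c$, so that subspace would be a hyperplane not containing $c$. Since $Z\cap\mathbb Rc=\{0\}$, the set $Z$ would equal this hyperplane, which is excluded. By oddness, there are therefore vectors with

$$v_1+v_2+v_3=0,\qquad g(v_1)>0,\qquad g(v_2)=g(v_3)=0. \tag{13}$$

*Step 2: one positive agent is enough.* Suppose that, for some state and some $c$, the numbers $G_i=\langle c,F_i(x)\rangle$ are nonnegative and not all zero. If some vanish, then an agent $i$ with $G_i=0$ hears an agent $j$ with $G_j>0$. Move $x_j$ slightly in the direction $c$. Then $G_j$ stays positive, no other $G_k$ decreases, and $G_i$ becomes positive. Repeating this makes every $G_i$ positive, and Lemma 2 applies.

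For (a), let agent 1 hear agent 2 but not conversely. Put $x_1=v_3$ and $x_2=-v_2$, and place all other agents at $0$. By (13), $G_1>0$ and all other $G_i$ vanish. This proves (a).

*Step 3: an unbalanced cycle.* For (b), there is a cycle of distinct agents, relabeled $1,\dots,m$ with $m\ge3$ and indices modulo $m$, such that

$$\prod_ka_{k,k+1}>\prod_ka_{k+1,k}. \tag{14}$$

This is Kolmogorov's cycle criterion. Indeed, a one-way link lies on such a cycle. If all links are two-way, solve (3) along a spanning tree; an edge that violates (3) then closes such a cycle in one of its two orientations.

A shortest cycle satisfying (14) has no chord. A one-way chord would close a shorter cycle with reverse product zero. A two-way chord would split it into two shorter cycles, at least one of which satisfies (14). Fix such a shortest cycle.

Choose $\delta>0$ with $\prod_k(a_{k,k-1}+\delta)=\prod_ka_{k,k+1}$. There are then numbers $y_k>0$ with $a_{k,k+1}y_k=(a_{k,k-1}+\delta)y_{k-1}$. Put $v_k=0$ for $3<k\le m$. By monotonicity and homogeneity, each function $s\mapsto g(v_k+sc)$ is an increasing homeomorphism of $\mathbb R$. Define $s_k(t)$ by $g(v_k+s_k(t)c)=ty_k$.

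By (13), the sum $\sum_ks_k(t)$ is negative at $t=0$. It tends to $+\infty$, so it vanishes at some $t>0$. For this $t$, there are points $p_k$ with $p_{k+1}-p_k=v_k+s_k(t)c$ for all $k$ modulo $m$. Since the cycle has no chord,

$$\sum_{j=1}^ma_{kj}\langle c,\phi(p_j-p_k)\rangle=t\delta y_{k-1}>0,\qquad k=1,\dots,m. \tag{15}$$

*Step 4: the remaining agents.* A monotone map of $\mathbb R^n$ is differentiable almost everywhere, by Mignot's theorem [14, Theorem 12.65]. Choose a differentiability point $v$ of $\phi$ close to a nonzero point of $Z$. Subtract from $c$ its small component along $\phi(v)$. The sums in (15) stay positive, and now $\langle c,\phi(v)\rangle=0$.

Place agent $k\le m$ at $\varepsilon p_k$ and all other agents at $-v$. Fix $\omega\in(\mu,1)$ and let $c_\varepsilon=c+\varepsilon^\omega\phi(v)$. As $\varepsilon\downarrow0$,

$$\langle c_\varepsilon,\phi(v+\varepsilon p_k)\rangle=\varepsilon^\omega\|\phi(v)\|^2+O(\varepsilon).$$

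Hence $\langle c_\varepsilon,F_i\rangle\ge0$ for $i>m$ when $\varepsilon$ is small. For $k\le m$, homogeneity and (15) give

$$\langle c_\varepsilon,F_k\rangle\ge\kappa\varepsilon^\mu-C\varepsilon^\omega>0.$$

Step 2, applied with $c_\varepsilon$, makes all these numbers positive. Finally, scale the state down until $\max_i\|F_i\|<\alpha$, and apply Lemma 2. ∎

**Theorem 4.** Let $\phi$ be admissible and homogeneous of degree $\mu\in(0,1)$, and let $\alpha>0$. If the network is detailed balanced or $\phi$ is radial, the law (4) succeeds in finite time. If $n\ge3$ and $\phi$ commutes with all permutations and sign changes of the coordinates, then in every other case some instance has a trap.

*Proof.* For the last assertion, by Theorem 3(b) it suffices to show that a coupling (12) with these symmetries is radial. For a signed permutation matrix $T$, the vector $TMv$ is a positive multiple of $MTv$ for every $v\ne0$. So $(MT)^{-1}TM$ is a positive scalar matrix with determinant one, and $TM=MT$. Only scalar matrices commute with all such $T$.

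The balanced case follows from Step 1 of Theorem 1, because $\langle\phi(v),v\rangle\ge\kappa\|v\|^{1+\mu}$.

Now let $\phi(v)=\gamma(v)v$, so that $\kappa\|v\|^{\mu-1}\le\gamma(v)\le C\|v\|^{\mu-1}$. For $p\in X$, put $q_i=\|x_i-p\|^2$. The identity $2\langle x_i-p,x_j-x_i\rangle=q_j-q_i-\|x_j-x_i\|^2$ and (6) give

$$\dot q_i\le\sum_{j:\,x_j\ne x_i}a_{ij}\gamma(x_j-x_i)(q_j-q_i)-\kappa D_i. \tag{16}$$

Thus $\max_iq_i$ is nonincreasing. It follows that the solution is bounded, that $R$ is nonincreasing, and that the solution is constant once $R=0$.

Suppose that $R(x(t_0))=R_0>0$, and let $p$ attain the minimum in the definition of $R(x(t_0))$. For $t\ge t_0$, the numbers $Q_i=q_i/R_0^2$ lie in $[0,1]$, and

$$\tfrac12R_0|Q_j-Q_i|\le\|x_j-x_i\|\le2R_0.$$

Hence (16) yields

$$R_0^{1-\mu}\dot Q_i\le\sum_ja_{ij}\big[C(Q_j-Q_i)_+^\mu-\kappa(Q_i-Q_j)_+\big]-\kappa R_0^{-1-\mu}D_i. \tag{17}$$

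While $R\ge R_0/2$, Lemma 1 gives $\kappa R_0^{-1-\mu}\sum_iD_i\ge2\beta$, with $\beta>0$ independent of $t_0$.

Sort the values as $Q_{(1)}\ge\dots\ge Q_{(N)}$, with gaps $\delta_k=Q_{(k)}-Q_{(k+1)}$. For constants $w_1\ge\dots\ge w_N=1$, let $W=\sum_kw_kQ_{(k)}$. For almost every $t$, its derivative can be computed using any sorting permutation.

Split each difference in (17) into gaps, and use the subadditivity of $t^\mu$. The $k$th gap contributes positively only through agents of rank greater than $k$. It contributes negatively through at least one agent of rank at most $k$, by strong connectivity. Therefore, while $R\ge R_0/2$,

$$R_0^{1-\mu}\dot W\le\sum_{k=1}^{N-1}\big(Cw_{k+1}\delta_k^\mu-\kappa w_k\delta_k\big)-2\beta.$$

Since $0<\mu<1$, we can choose $w_{N-1},\dots,w_1$ in turn so large that each summand is at most $\beta/N$ for all $\delta_k\ge0$. Then $\dot W\le-\beta R_0^{\mu-1}$. Because $0\le W\le\sum_kw_k$, the value of $R$ halves within time $R_0^{1-\mu}\sum_kw_k/\beta$. The successive halving times are bounded by a convergent geometric series, so $R$ vanishes in finite time. ∎

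For couplings generated by norms, the existence of traps can be decided in every dimension. In particular, the restriction $n\ge3$ in Theorem 3 cannot be dropped.

**Corollary 1.** Let $\rho$ be a strictly convex norm on $\mathbb R^n$ that is differentiable away from $0$. Let $\phi=\nabla(\rho^{1+\mu})$ with $0<\mu<1$, and let $\alpha>0$. Some instance has a trap if and only if $n\ge3$, the network is not detailed balanced, and $\rho$ is not induced by an inner product. In all other cases, every equilibrium lies in $S$.

*Proof.* The coupling is admissible and homogeneous of degree $\mu$. The relation $\langle\phi(v),q\rangle=0$ means that $\rho(v+tq)\ge\rho(v)$ for all real $t$. James [15] proved that if $n\ge3$ and this relation is additive in $v$, then $\rho$ is induced by an inner product. It is additive under (12). So Theorem 3(b) gives a trap under the three stated conditions.

The balanced case is covered by Theorem 4. In the remaining cases there is a strictly convex norm $U$, differentiable away from $0$, such that $\langle\phi(v),q\rangle$ and $\langle\nabla U(q),v\rangle$ have the same sign for all $v$ and all $q\ne0$. For an inner-product norm, take $U=\rho$. For $n=2$, take the antinorm $U(q)=\rho^*(Jq)$ [16], where $\rho^*$ is the dual norm and $J$ is a quarter turn. Both odd functions of $v$ then vanish exactly on the line spanned by $\nabla\rho^*(Jq)$, and both are positive at $v=q$.

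Let $x$ be an equilibrium that is not a consensus, and let $p\in X$. By strong connectivity, some agent $i$ that maximizes $U(x_i-p)$ hears an agent at a different position. Strict convexity gives $\langle\nabla U(x_i-p),x_j-x_i\rangle<0$ whenever $x_j\ne x_i$. Hence $\langle F_i,x_i-p\rangle<0$, which contradicts $F_i=\alpha\nu_i$ and (6). Every equilibrium is thus a consensus. There $F_i=\nu_i=0$, so (6) gives $x\in S$. ∎

**Remark 1.** The simplest trap is a Condorcet cycle in which the coordinates act as voters. Let 1 hear 2, let 2 hear 3, and let 3 hear 1, all with unit weight. Take

$$x_1^*=(2,3,4),\qquad x_2^*=(3,4,2),\qquad x_3^*=(4,2,3).$$

Then $\langle\operatorname{sgn}(x_{i+1}^*-x_i^*),x_i^*\rangle=1$ for each $i$ modulo 3. For $X_i=\operatorname{conv}(\{x_i^*\}\cup B(0,1/2))$, the proof of Lemma 2 shows that $x^*$ is a trap of the signum scheme for every $\alpha>\sqrt3$. Equality of in-degrees and out-degrees is therefore not enough.

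**Remark 2.** The failures given by Lemma 2 are robust. Replace each $X_i$ by a compact convex set within Hausdorff distance $\varepsilon$, and add input disturbances of norm at most $\varepsilon$. The estimate near $x^*$ becomes $\dot V\le-\kappa\sqrt V+C\varepsilon$. For small $\varepsilon$, a neighborhood of $x^*$ at positive distance from all consensus states remains invariant. Failure thus also occurs for smooth sets, for polytopes, and under small errors in the weights.

**Remark 3.** The argument of [10] drops the projection term once each agent is in its own set. That term can remain active on the boundary, and this is what sustains the traps. Step 1 of Theorem 1 does not use that reduction and needs no lower bound on $\alpha$. For networks without detailed balance, two questions are left open. One is whether the signum scheme has traps, rather than only some failing solutions, in the plane or for small gains. The other is whether all solutions converge in those nonradial cases where Corollary 1 excludes false equilibria.
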